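\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{example}{Example}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\adj}{\operatorname{adj}}

\title{Schur Stability of Matrix Polytopes via\\ Lyapunov Matrices of Dimension-Free Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The degree needed for a parameter-dependent Lyapunov matrix to certify robust stability is studied. The known general bounds grow with the dimension $n$ of the matrices. It is shown that the dimension can be removed altogether. Every Schur or Hurwitz stable polytope with $N$ vertices, any two of whose members differ by a matrix of rank at most $r$, has a polynomial Lyapunov matrix of degree at most $2r\binom{N+r-1}{r}$. It is also shown that a sum of squares hierarchy for robust stability is exact at a level depending only on $N$ and $r$. This gives a necessary and sufficient linear matrix inequality test with blocks of order $O(n)$. Both results extend to every fixed linear fractional uncertainty structure. For rank one polytopes the worst-case degree lies between $N-1$ and $2N$.
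\end{abstract}

\noindent\textbf{Keywords:} Matrix polytope $\cdot$ Schur stability $\cdot$ Parameter-dependent Lyapunov matrix $\cdot$ Minimal basis $\cdot$ Linear matrix inequality

\section{Introduction}

A square matrix $A$ is Schur stable when its spectral radius is less than one, or equivalently when $P-A^*PA\succ0$ for some $P\succ0$. A family $A(t)$, $t\in K$, is robustly Schur stable when each of its members is Schur stable. A \emph{Lyapunov matrix} of the family is a Hermitian matrix $P(t)$ such that
\[
P(t)\succ0,\qquad P(t)-A(t)^*P(t)A(t)\succ0\qquad(t\in K).
\]

The standard example is a polytope $\mathcal A=\mathrm{co}\{A_1,\dots,A_N\}$ of real $n\times n$ matrices. Deciding its stability is NP-hard \cite{Gurvits}. In \cite{Yilmaz}, polytopes with rank one differences are treated. Their characteristic polynomials form a polytope of dimension at most $N-1$, however large $n$ is, and the Edge Theorem reduces their stability to that of segments. This suggests that the complexity of a stability certificate may be governed by the dimension of the family of characteristic polynomials, and not by $n$, even when no edge result is available.

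The usual certificates are polynomial Lyapunov matrices. They are found by hierarchies of linear matrix inequalities (LMIs) that become exact as the degree grows \cite{Bliman,Chesi2005,Oliveira,SchererHol}. Solving the Lyapunov equation by Cramer's rule gives a degree of order $n^2$ \cite{Chesi2005}. In \cite{Henrion}, the degree $2nk$ is given for $k$ parameters. For a single parameter entering with rank $r$, a bound of order $nr$ and an exact LMI test are obtained in \cite{Zhang}; see also \cite{Chesi2013}. Degree one is not enough even for a segment \cite{Ebihara}. In \cite{Bachelier} it is remarked, in the setting of 2D systems, that the available bounds are far larger than the degrees needed in practice.

Results independent of $n$ are known for special structures. For one full complex block, the Kalman--Yakubovich--Popov lemma gives a constant Lyapunov matrix and an exact LMI, but constant scalings lose exactness for most other structures \cite{Packard}. For a suitable companion form, the Schur--Cohn matrix is a Lyapunov matrix that is quadratic in the coefficients \cite{Parks}. For a class of rank one families, multiaffine Lyapunov matrices of an augmented system are constructed in \cite{Dasgupta}.

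The aim of this paper is to prove such results for every fixed uncertainty structure. In Section \ref{sec2} we construct a Lyapunov matrix whose degree has an explicit bound independent of $n$ (Theorem \ref{thm:degree}). The construction applies the classical Schur--Cohn identity to a sequence of matrices obtained from a minimal basis in the sense of Forney \cite{Forney}. In Section \ref{sec3} we show that the entire sum of squares certificate can be taken of degree independent of $n$ and of the stability margin (Theorem \ref{thm:lmi}). Section \ref{sec4} applies these results to polytopes and gives a lower bound.

Throughout, $t\in\mathbb R^k$ and $K\subset\mathbb R^k$ is nonempty and compact. The degree of a polynomial matrix is its total degree in $t$. We write
\[
|X|^2=X^*X,\qquad \cL(P)=P-A^*PA .
\]
For a polynomial $f(z,t)=\sum_jf_j(t)z^j$ we put $f(A)=\sum_jf_j(t)A(t)^j$.

\section{Lyapunov matrices of dimension-free degree}\label{sec2}

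\begin{definition}\label{def:type}
Let $r,d\ge1$, and let $A(t)$ be a complex $n\times n$ matrix, rational in $t$ and defined on $K$. It has \emph{type $r$} if there is a polynomial $a(t)$ without zeros in $K$ such that
\[
p(z,t)=a(t)\det[zI-A(t)],\qquad R(z,t)=a(t)\adj[zI-A(t)]
\]
are polynomials of degree at most $r$ in $t$. It has \emph{type $(r,d)$} if, in addition,
\begin{equation}\label{eq:p}
p(z,t)=\sum_{i=0}^dp_i(z)\xi_i(t),
\end{equation}
where $p_0,\dots,p_d$ are linearly independent polynomials of degree at most $n$, and $\xi_0,\dots,\xi_d$ are polynomials of degree at most $r$, some of which may be zero.
\end{definition}

Expanding $p$ in monomials of $t$ shows that a family of type $r$ has type $(r,d)$ for some $d$ with
\begin{equation}\label{eq:d}
d+1\le\binom{k+r}{r}.
\end{equation}

The first lemma is a form of the identity behind the Schur--Cohn matrix (compare \cite{Parks}).

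\begin{lemma}\label{lem:stein}
Let $c_\nu(t)$ be finitely many real polynomials, and let $v_\nu(z,t)$ be polynomials of degree at most $w$ in $z$, such that
\[
\sum_\nu c_\nu(t)|v_\nu(z,t)|^2=0\qquad(|z|=1,\ t\in\mathbb R^k).
\]
Suppose that $E$ commutes with $A$ and that $A^jE$ is a polynomial matrix of degree at most $e$ for $0\le j\le w$. Then
\[
\sum_\nu c_\nu|v_\nu(A)E|^2=\cL(P)
\]
for a Hermitian polynomial matrix $P$ of degree at most $2e+\max_\nu(\deg c_\nu+2\deg_tv_\nu)$.
\end{lemma}
\begin{proof}
Write $v_\nu=\sum_jv_{\nu j}(t)z^j$ and $b_{ij}=\sum_\nu c_\nu\overline{v_{\nu i}}\,v_{\nu j}$ for $0\le i,j\le w$. The hypothesis says that each diagonal of the Hermitian matrix $(b_{ij})$ has sum zero. Hence
\[
\kappa_{ij}=\sum_{l=0}^{\min(i,j)}b_{i-l,j-l}
\]
vanishes when $\max(i,j)=w$. Also $b_{ij}=\kappa_{ij}-\kappa_{i-1,j-1}$, where terms with a negative index are zero. Put $P=\sum_{i,j<w}\kappa_{ij}(A^iE)^*(A^jE)$. Since $EA=AE$, we obtain $\cL(P)=\sum_{i,j\le w}b_{ij}(A^iE)^*(A^jE)$, as required.
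\end{proof}

For $E=I$ the degree of $A^jE$ generally grows with $j$. We now construct matrices $E$ for which it remains bounded over a long range of $j$.

Let $A$ have type $(r,d)$. Put $\bp=(p_0,\dots,p_d)$ and $\xi=(\xi_0,\dots,\xi_d)^T$, so that $p=\bp\xi$. By \cite{Forney}, the $\mathbb C[z]$-module $\{u\in\mathbb C[z]^{d+1}:\bp u=0\}$ has a basis $u_1,\dots,u_d$ whose leading coefficient vectors $\hat u_1,\dots,\hat u_d$ are linearly independent. Order the degrees $\mu_i=\deg u_i$ so that $\mu_1\le\dots\le\mu_d$. Since the $p_i$ are independent, $\mu_1\ge1$.

Let $g$ be the monic greatest common divisor of the $p_i$, and choose a polynomial vector $u_0$ with $\bp u_0=g$. Then $u_0,\dots,u_d$ is a basis of $\mathbb C[z]^{d+1}$. In particular, these vectors are independent at every $z\in\mathbb C$. Let $x_0,\dots,x_d$ be the coordinates of $\xi$ in this basis:
\begin{equation}\label{eq:x}
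\xi(t)=\sum_{i=0}^dx_i(z,t)u_i(z),\qquad p=gx_0 .
\end{equation}
Each $x_i$ is a polynomial in $(z,t)$ of degree at most $r$ in $t$. For a multi-index $\gamma=(\gamma_1,\dots,\gamma_d)$ denote
\[
x^\gamma=x_1^{\gamma_1}\cdots x_d^{\gamma_d},\qquad w(\gamma)=\gamma_1\mu_1+\dots+\gamma_d\mu_d .
\]

\begin{lemma}\label{lem:deg}
\leavevmode
\begin{itemize}
\item[\textit{i})] For every $j\ge0$, $A^jx_0(A)$ is a polynomial matrix of degree at most $r$.
\item[\textit{ii})] If $\gamma_1+\dots+\gamma_d=M\ge1$ and $0\le j\le w(\gamma)$, then $A^jx^\gamma(A)$ is a polynomial matrix of degree at most $rM$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $[z^{-1}]$ denote the coefficient of $z^{-1}$ in the expansion at $z=\infty$. For every polynomial $f$,
\[
f(A)=[z^{-1}]\,f(z,t)(zI-A)^{-1},\qquad (zI-A)^{-1}=R/p .
\]
Therefore $A^jx_0(A)=[z^{-1}]\,z^jR(z,t)/g(z)$, which proves $i$).

The matrix $[z^{-\mu_1}u_1\ \cdots\ z^{-\mu_d}u_d]$ tends to $[\hat u_1\ \cdots\ \hat u_d]$ as $z\to\infty$. It therefore has a rational left inverse that is bounded at infinity. Multiply the $i$th row of this inverse by $z^{-\mu_i}$ and call the result $\lambda_i(z)$. Then
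\[
\lambda_i(z)=O(z^{-\mu_i}),\qquad \lambda_iu_j=\delta_{ij}\quad(1\le i,j\le d).
\]
Applying $\lambda_i$ to \eqref{eq:x} gives
\[
x_i=\tilde x_i-\frac{\lambda_iu_0}{g}\,p,\qquad\text{where }\tilde x_i=\lambda_i(z)\xi(t).
\]
Consequently $x^\gamma=\tilde x^\gamma+py$, where $y$ is a polynomial in $t$ of degree at most $r(M-1)$ with coefficients rational in $z$. Thus
\[
A^jx^\gamma(A)=[z^{-1}]\,z^j\tilde x^\gamma(zI-A)^{-1}+[z^{-1}]\,z^jyR .
\]
For $j\le w(\gamma)$ the function $z^j\tilde x^\gamma$ is bounded at infinity, so the first term is $(\lim_{z\to\infty}z^j\tilde x^\gamma)I$. Both terms are polynomials in $t$ of degree at most $rM$.
\end{proof}

Fix $M\ge d$. List the monomials $x^\gamma$ with $\gamma_1+\dots+\gamma_d=M$ as $e_1,\dots,e_s$, where $s=\binom{M+d-1}{d-1}$, in an order in which $\sum_ii\gamma_i$ is nonincreasing. If $e_\nu=x^\gamma$ and $l$ is the least index with $\gamma_l>0$, define
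\[
w_\nu=w(\gamma),\qquad h_\nu=\mu_1+\dots+\mu_l,\qquad
\cF_\nu=\{\text{minors of order }l+1\text{ of }[u_1\ \cdots\ u_l\ \ \xi]\}.
\]
Also put $e_0=x_0$, $w_0=\infty$, $h_0=\deg g$ and $\cF_0=\{g\}$. Every $f\in\cF_\nu$ has degree at most $h_\nu$ in $z$ and at most $r$ in $t$. The same holds for its reflection
\[
f^\#(z,t)=z^{h_\nu}\,\overline{f(1/\bar z,t)},
\]
and $|f^\#|=|f|$ when $|z|=1$.

Finally, let $E_\nu=e_\nu(A)$. By Lemma \ref{lem:deg}, $A^jE_\nu$ is a polynomial matrix of degree at most $rM$ whenever $0\le j\le w_\nu$. A \emph{term of index $\nu$} is a matrix $YA^jE_\nu$, where $0\le j\le w_\nu$ and $Y$ is a polynomial matrix of degree at most $rM$.

\begin{lemma}\label{lem:tri}
The following statements hold for $0\le\nu\le s$.
\begin{itemize}
\item[\textit{i})] $w_\nu\ge(M/d)h_\nu$.
\item[\textit{ii})] If $t\in K$ and $A(t)$ is Schur stable, then the polynomials $f^\#(\cdot,t)$, $f\in\cF_\nu$, have no common zero in $|z|\le1$.
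\item[\textit{iii})] For $f\in\cF_\nu$, the matrix $f(A)E_\nu$ is a sum of terms of index less than $\nu$.
\item[\textit{iv})] The matrix $a^MI$ is a sum of terms of index at most $s$.
\end{itemize}
\end{lemma}
\begin{proof}
For $\nu=0$, statement $i$) is trivial and $ii$) holds because $g$ is a monic divisor of $p(\cdot,t)$. Statement $iii$) says that $p(A)=0$, which is the Cayley--Hamilton theorem. Now let $\nu\ge1$, with $l$ as above.

$i$) We have $w_\nu\ge M\mu_l$ and $h_\nu\le d\mu_l$.

$ii$) Suppose that $z$ is a common zero with $0<|z|\le1$, and put $\zeta=1/\bar z$. Then $\xi(t)$ is a linear combination of $u_1(\zeta),\dots,u_l(\zeta)$. Hence $p(\zeta,t)=0$, which contradicts stability.

If $z=0$ is a common zero, then $\xi(t)$ is a linear combination of $\hat u_1,\dots,\hat u_l$. Let $\hat\bp$ be the coefficient of $z^n$ in $\bp$. The coefficient of $z^{n+\mu_i}$ in $\bp u_i=0$ gives $\hat\bp\hat u_i=0$. Hence $a(t)=\hat\bp\xi(t)=0$, again a contradiction.

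$iii$) Write $f=\varphi(z)\xi$. The polynomial row $\varphi$ has degree at most $h_\nu$ and annihilates $u_1,\dots,u_l$. By \eqref{eq:x},
\[
fe_\nu=(\varphi u_0)e_\nu x_0+\sum_{i>l}(\varphi u_i)x_ie_\nu .
\]
Expanding $(\varphi u_0)e_\nu$ in powers of $z$ shows that the first summand gives terms of index $0$. For $i>l$, the chosen order gives $x_ie_\nu=x_le_{\nu'}$ with $\nu'<\nu$. By $i$),
\[
\deg(\varphi u_i)\le h_\nu+\mu_i\le w_\nu+\mu_i=w_{\nu'}+\mu_l .
\]
Thus $(\varphi u_i)x_ie_\nu$ is a linear combination, with constant coefficients, of products $(z^{j_1}x_l)(z^{j_2}e_{\nu'})$ with $j_1\le\mu_l$ and $j_2\le w_{\nu'}$. By Lemma \ref{lem:deg}, $A^{j_1}x_l(A)$ has degree at most $r$. So these products give terms of index $\nu'$.

$iv$) We have $a=\sum_{i=0}^d(\hat\bp u_i)x_i$, with $\deg(\hat\bp u_i)\le\mu_i$ for $i\ge1$. In the $M$th power of this sum, the products containing $x_0$ give terms of index $0$. Each other product is some $e_\nu$ times a polynomial in $z$ of degree at most $w_\nu$.
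\end{proof}

These lemmas give the first main result.

\begin{theorem}\label{thm:degree}
Let $A(t)$ have type $(r,d)$ on $K$. The family is robustly Schur stable if and only if it has a polynomial Lyapunov matrix of degree at most $2r(d+1)$. If $A$ is real, the Lyapunov matrix can be chosen real.
\end{theorem}
\begin{proof}
$(\Leftarrow):$ Apply Lyapunov's theorem at each $t\in K$.

$(\Rightarrow):$ Take $M=d$, so that $h_\nu\le w_\nu$. Apply Lemma \ref{lem:stein} to the identity $\sum_{f\in\cF_\nu}(|f^\#|^2-|f|^2)=0$ and the matrix $E_\nu$. This gives a Hermitian polynomial matrix $P_\nu$ of degree at most $2rd+2r$ with
\[
\cL(P_\nu)=\sum_{f\in\cF_\nu}|f^\#(A)E_\nu|^2-\sum_{f\in\cF_\nu}|f(A)E_\nu|^2 .
\]
For $t\in K$, the common kernel of the matrices $f^\#(A)$, $f\in\cF_\nu$, is invariant under $A$. If it were nonzero it would contain an eigenvector of $A$, contrary to Lemma \ref{lem:tri} $ii$). By compactness there is $\delta>0$ such that $\sum_{f\in\cF_\nu}|f^\#(A)|^2\succeq\delta I$ on $K$ for all $\nu$. Together with Lemma \ref{lem:tri} $iii$), this gives a constant $C>0$ such that
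\[
\cL(P_\nu)\succeq\delta|E_\nu|^2-C\sum_{\nu'<\nu}|E_{\nu'}|^2\qquad\text{on }K .
\]
Choose $0<\varepsilon<1$ with $C\varepsilon/(1-\varepsilon)\le\delta/2$, and put $P=\sum_{\nu=0}^s\varepsilon^\nu P_\nu$. Then
\[
\cL(P)\succeq\frac\delta2\sum_{\nu=0}^s\varepsilon^\nu|E_\nu|^2\qquad\text{on }K .
\]
By Lemma \ref{lem:tri} $iv$), the $E_\nu$ have no common nonzero null vector at any point of $K$. Hence $\cL(P)\succ0$, and so $P=\sum_{j\ge0}(A^*)^j\cL(P)A^j\succ0$. If $A$ is real, replace $P$ by its real part.
\end{proof}

\begin{example}
Let $A(t)=A_0+tbc^T$ be a stable segment with characteristic polynomial $p=p_0+tp_1$, where $p_0$ and $p_1$ are coprime. Here $r=d=1$, $u_1=(p_1,-p_0)^T$, $\mu_1=n$, $E_0=0$ and $E_1=p_1(A)^{-1}$. Lemma \ref{lem:deg} says that all the matrices $A^jp_1(A)^{-1}$, $0\le j\le n$, are affine in $t$. Up to a positive factor, the Lyapunov matrix constructed above is
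\[
P=\sum_{i,j<n}\kappa_{ij}\,\bigl(A^ip_1(A)^{-1}\bigr)^*\bigl(A^jp_1(A)^{-1}\bigr),
\]
where $(\kappa_{ij})$ is the Schur--Cohn matrix of $p$.
\end{example}

\begin{example}
Consider a linear fractional family
\begin{equation}\label{eq:lft}
A=A_0+B\Delta(I-D\Delta)^{-1}C ,
\end{equation}
where the $r\times r$ matrix $\Delta$ is affine in $t$ and $a=\det(I-D\Delta)\ne0$ on $K$. Any combination of real, complex, repeated and full blocks is allowed. The polynomial $p$ is the determinant of
\[
\begin{bmatrix}zI-A_0&-B\Delta\\-C&I-D\Delta\end{bmatrix},
\]
and $R$ is the upper left block of its adjugate. Only $r$ columns depend on $t$, so the family has type $r$ for every $n$.
\end{example}

\section{An exact LMI test of dimension-free level}\label{sec3}

To obtain an LMI test, the positivity of $\cL(P)$ must also be certified in bounded degree. In this section we assume that the compact set $K$ is given by
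\[
K=\{t\in\mathbb R^k:\ q(t)\ge0\text{ for all }q\in\mathcal Q\},
\]
where $\mathcal Q$ is a finite set of real polynomials. Let $\Pi$ be the set of products of distinct elements of $\mathcal Q$, including $1$. Denote by $\Sigma_m$ the set of finite sums of matrices $q|G|^2$, where $q\in\Pi$, $G$ is a polynomial matrix with $n$ columns, and $\deg q+2\deg G\le m$.

We use three classical results. The preordering generated by a list of polynomials consists of the sums of products of its members multiplied by squares.
\begin{itemize}
\item \emph{Positivstellensatz} \cite[Section 4.4]{BCR}. If a polynomial system $\beta_1\ge0,\dots,\beta_j\ge0$, $\pi\ne0$ has no real solution, then $\pi^{2e}+\Theta=0$ for some $e\ge0$ and some $\Theta$ in the preordering generated by the $\beta_i$.
\item \emph{Fej\'er--Riesz theorem} \cite{GS}. A nonnegative trigonometric polynomial of degree at most $H$ equals $|v(e^{i\theta})|^2$ for a polynomial $v$ of degree at most $H$.
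\item \emph{Carath\'eodory--Toeplitz theorem} \cite{GS}. A positive linear functional on trigonometric polynomials of degree at most $H$ is integration against a positive measure with at most $H+1$ atoms.
\end{itemize}

\begin{lemma}\label{lem:uni}
Let $L,H\ge1$, and let $\beta_1,\dots,\beta_L$ be real trigonometric polynomials of degree at most $H$ that are nowhere all positive. For every $\theta_0$ there are nonnegative trigonometric polynomials $s_0,\dots,s_L$ of degree at most $(L+1)H$, not all zero at $\theta_0$, such that
\[
s_0+s_1\beta_1+\dots+s_L\beta_L=0 .
\]
\end{lemma}
\begin{proof}
Consider the sums $s_0+\sum_is_i\beta_i$ in which all $s_i$ are nonnegative, $\deg s_0\le(L+1)H$, $\deg s_i\le LH$ for $i\ge1$, and the mean values of $s_0,\dots,s_L$ add up to one. They form a compact convex set. Suppose that it does not contain zero. Then some linear functional $\phi$ is strictly positive on it, and $\phi$ is given by a positive measure with at most $(L+1)H+1$ atoms.

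Each $\beta_i$ is positive at no fewer than $LH+1$ atoms. Otherwise the product $\sigma=\prod_j(1-\cos(\theta-\theta_j))$, taken over the atoms where $\beta_i>0$, would have degree at most $LH$ and satisfy $\phi(\sigma\beta_i)\le0$. Thus there are more than $LH$ atoms, and each $\beta_i$ is nonpositive at no more than $H$ of them. At some atom all the $\beta_i$ are positive, a contradiction.

We therefore have a relation in which the $s_i$ are not all identically zero. If they all vanish at $\theta_0$, they are all divisible by $1-\cos(\theta-\theta_0)$, because they are nonnegative. Divide by this factor as often as possible.
\end{proof}

The next lemma is a Positivstellensatz whose degree is linear in one variable and bounded in the others.

\begin{lemma}\label{lem:psatz}
There is an integer $c=c(\mathcal Q,r)\ge1$ with the following property. Let $h\ge1$, and let $F(\theta,t)$ be a real trigonometric polynomial of degree at most $h$ in $\theta$ whose coefficients are polynomials of degree at most $2r$ in $t$. If $F>0$ on $\mathbb R\times K$, then
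\[
S_1F=1+S_2 ,
\]
where $S_1$ and $S_2$ are finite sums of terms $q(t)|v(e^{i\theta},t)|^2$ with $q\in\Pi$ and polynomials $v$ satisfying $\deg_zv\le ch$ and $\deg_tv\le c$.
\end{lemma}
\begin{proof}
Call an element of $\mathbb R[\cos\theta,\sin\theta][t]$ \emph{admissible} if its degrees in $\theta$ and $t$ are at most $Ch$ and $C$. The constant $C$ depends only on $\mathcal Q$ and $r$, and will be enlarged a bounded number of times. Let $T(\beta_1,\dots,\beta_j)$ consist of the sums of terms $v^2\beta$, where $v$ is admissible and $\beta$ is a product of distinct members of the list $\mathcal Q,\beta_1,\dots,\beta_j$. By the Fej\'er--Riesz theorem, it contains the admissible nonnegative trigonometric polynomials.

Let $\mathcal Y$ be the space of real polynomials in $t$ of degree at most $2r$. By the Tarski--Seidenberg theorem \cite{BCR}, the set $\mathcal G=\{y\in\mathcal Y:y>0\text{ on }K\}$ is semialgebraic. Hence there are nonzero polynomials $\pi_1,\dots,\pi_L$ on $\mathcal Y$, depending only on $\mathcal Q$ and $r$, such that each set
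\[
\mathcal G_\sigma=\{y:\sigma_i\pi_i(y)>0\text{ for all }i\},\qquad\sigma\in\{-1,1\}^L,
\]
is either contained in $\mathcal G$ or disjoint from it.

Fix $\theta_0$. The cone of sums of squares has nonempty interior in $\mathcal Y$. We can therefore choose a small sum of squares $F_0\in\mathcal Y$ such that $F'=F-F_0$ is positive on $\mathbb R\times K$ and none of the trigonometric polynomials $b_i(\theta)=\pi_i(F'(\theta,\cdot))$ vanishes at $\theta_0$. Call a list $\beta_1,\dots,\beta_j$ \emph{good} if
\[
D+\Theta=0\qquad\text{for some }\Theta\in T(-F',\beta_1,\dots,\beta_j),
\]
where $D(\theta)$ is an admissible nonnegative trigonometric polynomial with $D(\theta_0)>0$.

We first show that every list $\sigma_1b_1,\dots,\sigma_Lb_L$ is good. If $\mathcal G_\sigma\subset\mathcal G$, the system
\[
t\in K,\qquad -y(t)\ge0,\qquad\sigma_i\pi_i(y)\ge0\ \ (1\le i\le L),\qquad\prod_i\pi_i(y)\ne0
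\]
has no real solution $(y,t)$. Fix a Positivstellensatz identity for it, independently of $F$, $h$ and $\theta_0$. Substituting $y=F'(\theta,\cdot)$ gives the required relation, with $D=(\prod_ib_i)^{2e}$.

If $\mathcal G_\sigma\cap\mathcal G=\emptyset$, then the functions $\beta_i=\sigma_ib_i$ are nowhere all positive. Put $\beta_0=1$, take the relation of Lemma \ref{lem:uni}, and choose $j$ with $s_j(\theta_0)>0$. Multiplication by $\beta_j$ gives
\[
s_j\beta_j^2+\sum_{i\ne j}s_i\beta_i\beta_j=0,
\]
which has the required form.

Next we remove the $b_i$ one at a time. Suppose that a list becomes good when $b_i$ is appended, and also when $-b_i$ is appended. Write the two relations as
\[
D+\Theta_0+b_i\Theta_1=0,\qquad D'+\Theta_0'-b_i\Theta_1'=0 ,
\]
where the $\Theta$'s do not use the last generator. Then
\[
(D+\Theta_0)(D'+\Theta_0')+b_i^2\Theta_1\Theta_1'=0,
\]
so the list itself is good. After $L$ rounds we find that the empty list is good. This means $S_1F'=D+S$, where $S_1$ and $S$ use only the generators in $\mathcal Q$. Hence $S_1F=D+S_2$, with $S_2=S+S_1F_0$.

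The degree bounds do not depend on $\theta_0$. By compactness of the circle, we may add finitely many such identities and rescale so that $D\ge1$ everywhere. Absorb $D-1$ into $S_2$. Finally, if $v$ is admissible, then $v^2=|e^{iCh\theta}v|^2$, and for an integer $C$ the function $e^{iCh\theta}v$ is a polynomial in $e^{i\theta}$ of degree at most $2Ch$. Take $c=2C$.
\end{proof}

Say that an $n\times n$ polynomial matrix $X$ is \emph{$m$-null} if $2\deg X\le m$ and
\begin{equation}\label{eq:null}
|X|^2+S=\cL(P)
\end{equation}
for some $S\in\Sigma_m$ and some Hermitian polynomial matrix $P$ of degree at most $m$. Our goal is to prove that $I$ is $m$-null for a bounded $m$.

\begin{lemma}\label{lem:null}
\leavevmode
\begin{itemize}
\item[\textit{i})] Any finite sum of $m$-null matrices is $m$-null.
\item[\textit{ii})] If $X$ is $m$-null and $Y$ is a polynomial matrix of degree at most $e$, then $YX$ is $(m+2e)$-null.
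\item[\textit{iii})] Let $X$ be $m$-null and commute with $A$. If $A^iX$ is a polynomial matrix of degree at most $m/2$ for $0\le i\le j$, then $A^jX$ is $m$-null.
\end{itemize}
\end{lemma}
\begin{proof}
$i$) For $J$ matrices, $|\sum_iX_i|^2+\sum_{i<j}|X_i-X_j|^2=J\sum_i|X_i|^2$.

$ii$) Multiply \eqref{eq:null} by $\mathrm{trace}(Y^*Y)$. If $X_{(i)}$ denotes the $i$th row of $X$, Lagrange's identity gives
\[
\mathrm{trace}(Y^*Y)\,|X|^2=|YX|^2+\sum_l\sum_{i<j}\bigl|\overline{Y_{li}}X_{(j)}-\overline{Y_{lj}}X_{(i)}\bigr|^2 .
\]

$iii$) We have $|A^jX|^2=|X|^2-\cL\bigl(\sum_{i<j}|A^iX|^2\bigr)$.
\end{proof}

\begin{theorem}\label{thm:lmi}
There is an integer $m=m(\mathcal Q,r)$ with the following property. For every $n$ and every robustly Schur stable $n\times n$ family of type $r$ on $K$, there is a Hermitian polynomial matrix $P$ such that
\begin{equation}\label{eq:lmi}
\deg P\le m,\qquad P-A^*PA-I\in\Sigma_m .
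\end{equation}
For real $A$, the certificate can be chosen real. Conversely, if $K$ is connected and one member of the family is Schur stable, then \eqref{eq:lmi} implies robust Schur stability.
\end{theorem}
\begin{proof}
$(\Rightarrow):$ Choose $d$ as in \eqref{eq:d} and $c$ as in Lemma \ref{lem:psatz}. Use the construction of Section \ref{sec2} with $M=(c+1)d$. Let $\omega$ be the largest degree in $\Pi$, and put
\[
m_\nu=2r(M+1)+\nu(2rM+2c+\omega).
\]
The numbers $d$, $M$, $s$ and $m_{s+1}$ are bounded in terms of $\mathcal Q$ and $r$. We prove by induction on $\nu$ that $E_\nu$ is $m_{\nu+1}$-null.

Suppose that every $E_{\nu'}$ with $\nu'<\nu$ is $m_\nu$-null. For $\nu=0$ this assumption is empty. By Lemma \ref{lem:null}, every term of index less than $\nu$ is $(m_\nu+2rM)$-null. By Lemma \ref{lem:tri} $iii$), so is $f(A)E_\nu$ for each $f\in\cF_\nu$.

Let $h=\max(h_\nu,1)$. Lemma \ref{lem:tri} $i$) gives $(c+1)h\le w_\nu$, since $h=h_\nu$ for $\nu\ge1$ and $w_0=\infty$. Hence $A^jf(A)E_\nu$ is a polynomial matrix of degree at most $r(M+1)$ for $0\le j\le ch$. Another application of Lemma \ref{lem:null} shows that
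\begin{equation}\label{eq:vf}
v(A)f(A)E_\nu\text{ is }(m_\nu+2rM+2c)\text{-null whenever }\deg_zv\le ch,\ \deg_tv\le c .
\end{equation}

By Lemma \ref{lem:tri} $ii$), the function $F=\sum_{f\in\cF_\nu}|f(e^{i\theta},t)|^2$ is positive on $\mathbb R\times K$. Lemma \ref{lem:psatz} gives an identity
\[
1+\sum_jq_j'|v_j'|^2-\sum_i\sum_{f\in\cF_\nu}q_i|v_if|^2=0\qquad(|z|=1),
\]
where $q_i,q_j'\in\Pi$ and $v_i,v_j'$ satisfy the degree bounds in \eqref{eq:vf}. Lemma \ref{lem:stein}, with $w=(c+1)h$, converts it into
\[
|E_\nu|^2+\sum_jq_j'|v_j'(A)E_\nu|^2-\sum_i\sum_{f\in\cF_\nu}q_i|v_i(A)f(A)E_\nu|^2=\cL(P'),
\]
where $\deg P'\le2rM+2r+2c+\omega$. For each pair $(i,f)$, add $q_i$ times the relation \eqref{eq:null} supplied by \eqref{eq:vf}. The negative terms cancel, and we conclude that $E_\nu$ is $m_{\nu+1}$-null. This completes the induction.

By Lemma \ref{lem:tri} $iv$) and Lemma \ref{lem:null}, $a^MI$ is $(m_{s+1}+2rM)$-null. Lemma \ref{lem:psatz}, applied to $|a|^2$ with $h=1$ and evaluated at $\theta=0$, gives $S_1|a|^2=1+S_2$ with bounded degrees. Multiply the relation $|a|^{2M}I+S=\cL(P)$ by $S_1^M$. We obtain
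\[
(1+S_2)^MI+S_1^MS=\cL(S_1^MP),
\]
which is \eqref{eq:lmi} with $m$ bounded in terms of $\mathcal Q$ and $r$. For real $A$, take real parts, using $\mathrm{Re}\,|G|^2=|\mathrm{Re}\,G|^2+|\mathrm{Im}\,G|^2$.

$(\Leftarrow):$ Condition \eqref{eq:lmi} gives $\cL(P)\succeq I$ on $K$. If $Av=\lambda v$ with $|\lambda|=1$, then $v^*\cL(P)v=0$, so $v=0$. Thus no eigenvalue meets the unit circle. Stability follows from the continuity of the eigenvalues and the connectedness of $K$.
\end{proof}

Let $Z_q(t)$ be the column of monomials of degree at most $(m-\deg q)/2$. The elements of $\Sigma_m$ are exactly the matrices
\[
\sum_{q\in\Pi}q\,(Z_q\otimes I)^*W_q(Z_q\otimes I),\qquad W_q\succeq0 .
\]
Hence \eqref{eq:lmi} is an LMI problem in the matrices $W_q$ and the coefficients of $P$. It has at most $2^{|\mathcal Q|}$ blocks, each of order at most $n\binom{k+m}{k}$. In particular, for every fixed block structure, robust stability of \eqref{eq:lft} on the unit ball has an exact LMI test with blocks of order $O(n)$. Here $\mathcal Q$ may be taken to be the set of principal minors of $I-\Delta^*\Delta$.

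\section{Robust stability of matrix polytopes}\label{sec4}

Let $N\ge2$, and parametrize $\mathcal A=\mathrm{co}\{A_1,\dots,A_N\}\subset\mathbb R^{n\times n}$ by
\begin{equation}\label{eq:poly}
A(t)=A_N+\sum_{i=1}^{N-1}t_i(A_i-A_N),\qquad\mathcal Q=\Bigl\{t_1,\dots,t_{N-1},\,1-\sum_it_i\Bigr\}.
\end{equation}
We say that $\mathcal A$ has \emph{rank at most $r$} if the difference of any two of its members has rank at most $r$. Equivalently, $B(t)=A(t)-A_N$ has rank at most $r$ for all $t\in\mathbb R^{N-1}$.

\begin{theorem}\label{thm:schur}
For $N\ge2$ and $r\ge1$ there is an integer $m=m(N,r)$ with the following property. For every $n$ and every polytope \eqref{eq:poly} of rank at most $r$ with Schur stable vertices, the following are equivalent.
\begin{itemize}
\item[\textit{i})] $\mathcal A$ is robustly Schur stable.
\item[\textit{ii})] $\mathcal A$ has a real polynomial Lyapunov matrix of degree at most $2r\binom{N+r-1}{r}$.
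\item[\textit{iii})] $P-A^TPA-I\in\Sigma_m$ for some real symmetric polynomial matrix $P$ of degree at most $m$.
\end{itemize}
\end{theorem}
\begin{proof}
Every minor of $(zI-A_N)-B(t)$ is a linear combination of minors of $B(t)$, including the empty minor $1$, with coefficients in $\mathbb R[z]$. The minors of $B(t)$ of order greater than $r$ vanish. So $A$ has type $r$, with $a=1$. Apply \eqref{eq:d} and Theorems \ref{thm:degree} and \ref{thm:lmi}.
\end{proof}

The same bounds hold for Hurwitz stability, that is, for eigenvalues in the open left half-plane.

\begin{theorem}\label{thm:hurwitz}
Let the polytope \eqref{eq:poly} have rank at most $r$ and Hurwitz stable vertices, and let $m=m(\mathcal Q,r)$ be as in Theorem \ref{thm:lmi}. The following are equivalent.
\begin{itemize}
\item[\textit{i})] $\mathcal A$ is robustly Hurwitz stable.
\item[\textit{ii})] $P\succ0$ and $PA+A^TP\prec0$ on $K$ for some real symmetric polynomial matrix $P$ of degree at most $2r\binom{N+r-1}{r}$.
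\item[\textit{iii})] $-(PA+A^TP)-|I-A|^2\in\Sigma_{m+2}$ for some real symmetric polynomial matrix $P$ of degree at most $m$.
\end{itemize}
\end{theorem}
\begin{proof}
Assume $i$). Then $\hat A=(I+A)(I-A)^{-1}$ is robustly Schur stable. Put $Z=(z-1)I-(z+1)A$ and $a=\det(I-A)$. For the family $\hat A$ we have
\[
p=\det Z,\qquad R=(I-A)\adj Z,\qquad(z+1)R=2\adj Z+pI .
\]
As in the previous proof, all minors of $Z$ have degree at most $r$ in $t$. Hence $\hat A$ has type $r$. Since
\[
(I-A)^T(P-\hat A^TP\hat A)(I-A)=-2(PA+A^TP),
\]
Theorems \ref{thm:degree} and \ref{thm:lmi} give $ii$) and $iii$). Conversely, each of these conditions excludes eigenvalues on the imaginary axis, and $i$) follows by continuity.
\end{proof}

We now show that the bound $2r(d+1)$ in Theorem \ref{thm:degree} has the correct order in both $r$ and $d$.

\begin{lemma}\label{lem:functional}
Let $e,d\ge1$. For each real monic polynomial $\pi(x)$ of degree $e$, let $\ell_\pi$ be a linear functional on the polynomials of degree less than $e+d$. Suppose that $\ell_\pi$ depends polynomially on the coefficients of $\pi$, with degree less than $d$, and that $\ell_\pi(\pi\psi)=0$ whenever $\deg\psi<d$. Then $\ell_\pi=0$ for all $\pi$.
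\end{lemma}
\begin{proof}
We use induction on $e$. If $\pi=x-y$, then $\ell_\pi(x^j)=y^j\ell_\pi(1)$ for $0\le j\le d$. The degree bound for $j=d$ forces $\ell_\pi(1)=0$, and so $\ell_\pi=0$.

Let $e>1$ and fix $y\in\mathbb R$. For monic $\tilde\pi$ of degree $e-1$, the functionals $\varphi\mapsto\ell_{(x-y)\tilde\pi}((x-y)\varphi)$ satisfy the hypotheses with $e-1$ in place of $e$. Hence they vanish. If $\pi$ has two distinct real roots $y$ and $y'$, it follows that $\ell_\pi$ vanishes on all multiples of $x-y$ and of $x-y'$ in its domain. These multiples span the domain, so $\ell_\pi=0$. The set of such $\pi$ has nonempty interior, which proves the lemma.
\end{proof}

\begin{theorem}\label{thm:lower}
For all $r,d\ge1$ there is a real, robustly Schur stable $2d\times2d$ polynomial family of type $(r,d)$ on the standard simplex in $\mathbb R^d$ that has no polynomial Lyapunov matrix of degree less than $rd$. Only its last column depends on $t$, and for $r=1$ it is affine.
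\end{theorem}
\begin{proof}
Choose a monic polynomial $\pi^0$ of degree $d$ with $d$ distinct roots in $(-2,2)$. For small $\eta>0$, the polynomial
\[
\pi_t(x)=\pi^0(x)+\eta\sum_{i=1}^dt_i^r\,x^{i-1}
\]
has the same property for every $t$ in the simplex. Hence $\chi_t(z)=z^d\pi_t(z+z^{-1})$ has $2d$ distinct roots on the unit circle. Let $\Gamma(t)$ be the matrix of multiplication by $z$ on $\mathbb R[z]/(\chi_t)$ in the basis $1,z,\dots,z^{2d-1}$. Only its last column varies, and that column is affine in $t_1^r,\dots,t_d^r$. For $0<\varepsilon<1$, the family $(1-\varepsilon)\Gamma$ is therefore robustly Schur stable and has type $(r,d)$.

Suppose that all these families have Lyapunov matrices of degree less than $rd$. Take them real, normalize their coefficient vectors, and pass to a convergent subsequence as $\varepsilon\to0$. We obtain a nonzero polynomial matrix $P$ of degree less than $rd$ with $P\succeq0$ and $P-\Gamma^TP\Gamma\succeq0$ on the simplex. The Hermitian form of the second matrix vanishes on each vector of an eigenbasis of $\Gamma$. Being semidefinite, that matrix is zero, so $P=\Gamma^TP\Gamma$.

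Regard $P(t)$ as a bilinear form on $\mathbb R[z]/(\chi_t)$. It is invariant under multiplication by the invertible element $z$. All its diagonal entries therefore equal $P(1,1)$, and since $P\succeq0$, this polynomial is not identically zero. Define
\[
\ell_t(\varphi)=P\bigl(\varphi(z+z^{-1}),1\bigr),\qquad\deg\varphi<2d .
\]
Since $P(z^{-j},1)=P(1,z^j)$, each $\ell_t(x^j)$ is a constant linear combination of entries of $P$. Thus $\ell_t$ is a nonzero polynomial family of degree less than $rd$. It satisfies $\ell_t(\pi_t\psi)=0$ for $\deg\psi<d$ on the simplex, and hence for all $t$.

Separate the exponents of $t$ modulo $r$:
\[
\ell_t=\sum_{\beta\in\{0,\dots,r-1\}^d}t^\beta\,\ell^\beta(t_1^r,\dots,t_d^r).
\]
Each $\ell^\beta$ has degree less than $d$ and satisfies the same equations, because $\pi_t$ depends only on the $t_i^r$. These powers are affine coordinates for the coefficients of $\pi_t$. By Lemma \ref{lem:functional} with $e=d$, every $\ell^\beta$ is zero. This is a contradiction.
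\end{proof}

For the class considered in \cite{Yilmaz} we obtain the following.

\begin{corollary}
Let $N\ge2$, and let $D(N)$ be the least integer such that every robustly Schur stable polytope with vertices $B_0+bc_i^T$, or with vertices $B_0+b_ic^T$ $(i=1,\dots,N)$, in any dimension, has a polynomial Lyapunov matrix of degree at most $D(N)$. Then
\[
N-1\le D(N)\le2N .
\]
\end{corollary}
\begin{proof}
Take $r=1$ in Theorem \ref{thm:schur}, and $r=1$, $d=N-1$ in Theorem \ref{thm:lower}.
\end{proof}

Thus the reduction to edges in \cite{Yilmaz} does not extend to Lyapunov degrees. Every edge of a stable rank one polytope has a Lyapunov matrix of degree at most $4$, while the polytope itself may require degree $N-1$ or more.

\begin{example}
Let $A(t)=A_0+t_1b_1c_1^T+t_2b_2c_2^T$, with $t$ in a rectangle. The determinant and adjugate of $zI-A(t)$ involve only the monomials $1,t_1,t_2,t_1t_2$. Hence $r=2$ and $d\le3$. If the family is robustly Schur stable, it has a Lyapunov matrix of degree at most $16$, whatever the value of $n$. For $n=100$, the degree $2nk$ mentioned in the introduction is $400$.
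\end{example}

\section{Conclusion}

For a fixed uncertainty structure, neither the state dimension nor the stability margin forces the degree of a stability certificate to grow. A Lyapunov matrix of degree at most $2r(d+1)$ always exists, and for families of type $(r,d)$ this is optimal up to the factor $2(d+1)/d$. One fixed level of a sum of squares hierarchy is necessary and sufficient in all dimensions. Since the number of parameters is fixed, this is consistent with the NP-hardness of the general problem.

Two quantitative questions remain. For polytopes of rank $r>1$, we do not know whether $2r\binom{N+r-1}{r}$ can be replaced by a polynomial in $N$ and $r$ jointly. Also, the level in Theorem \ref{thm:lmi} comes from quantifier elimination and the Positivstellensatz, and no practical estimate of it is claimed here.

\end{document}
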